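# KEEPING THE SURPLUS: LOGARITHMIC FACE REGRET ON EVERY INTERVAL IN BANDIT MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the opponent in a zero-sum game confines itself to a subset of columns, called a face, the value of the game can rise. Recent bandit algorithms spend this surplus on exploration and promise only the value of the full game. We ask whether the learner can keep it. Our measure, face regret, is the largest shortfall on any time interval from the value of the face played in that interval. For every finite game with unknown payoffs and informed-bandit feedback, Face-Tracking Aggregation (FTA) has $O(\log T)$ face regret at fixed confidence. The guarantee tolerates columns outside the face at any fixed price above one per round, and a price of exactly one forces square-root regret. For every known game we determine the optimal face regret to first order. It is $c(A)\ln T$, where $c(A)\in[0,1]$ is an explicit ratio of surplus to surprise, and it is bounded when $c(A)=0$. In particular, FTA has the optimal order on every game with a unique, fully mixed equilibrium.

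## 1 INTRODUCTION

Suppose a learner repeatedly plays the $3\times3$ identity game. For a while the opponent uses all three columns, and the learner can secure $1/3$ per round. The opponent then stops using one column, so that $1/2$ is available. Later it uses a single column, and later still it returns to all three. No change is announced. The learner does not know the matrix and sees one noisy payoff per round.

Anonymous (2026) made these restricted faces the basis of a learn-or-earn argument. Their algorithm, IC-RF, uses the surplus of a proper face to pay for later exploration. It attains $O(\log T\log\log T)$ Nash-value regret on square games with a unique, fully mixed equilibrium. Their stress tests include an opponent that switches faces, but their guarantee in the example above remains $1/3$ per round.

We ask how much of the surplus the learner can keep. Can it earn, on every interval at once, the value of the face played there? If so, how long must it wait before treating an absent column as withheld?

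Two obstacles arise. First, the surplus now belongs to the benchmark, so earnings from one interval cannot pay for learning in another. Second, collecting it requires leaving the neighborhood of the equilibrium. A learner that moves early is punished whenever the missing column returns, and a learner that moves late forfeits the surplus. This conflict is present even when the matrix is known and Nash-value regret is trivial.

The paper has three results.

1. *The surplus can be kept in every unknown game.* FTA has $O(\log T)$ face regret at fixed confidence against adaptive opponents. Rectangular games, boundary equilibria and multiple equilibria are all covered (Theorem 1).
2. *An exact price of waiting.* For every known game, the optimal face regret is $c(A)\ln T+O(\log\log T)$, with a formula for $c(A)$. The lower bound uses an i.i.d. opponent and applies to every learner (Theorems 2 and 3).
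3. *Two sharp universal constants.* Every known game with $n$ columns admits face regret at most $\ln T+n\ln2$, and the coefficient one is optimal. One is also the threshold price for a column outside the face (Propositions 1 and 2).

## 2 RELATED WORK

**Instance-dependent Nash-value regret.** O'Donoghue et al. (2021) prove a square-root bound in our feedback model. Maiti et al. (2026) obtain polylogarithmic regret under bandit feedback for $2\times2$ games. The closest results are the bound of Anonymous (2026) above and the $O(\log^2T)$ expected regret of Zhang (2026) for all finite games. All of them compare a prefix of play with the full-game value. Theorem 1 improves the last two horizon rates as a special case. We borrow two devices from Zhang. One is optimistic completion of rarely sampled entries, which goes back to R-max (Brafman & Tennenholtz, 2002). The other is selecting independent columns in order of how well they are sampled.

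**Opportunistic benchmarks.** Opportunistic approachability adapts the target to the set of actions the opponent uses (Bernstein et al., 2014; Marinov et al., 2026). The empirical Nash-value regret of Liu et al. (2026) restricts the opponent to the policies it played over the whole run. These works treat more general models and obtain rates polynomial in the horizon. Safe exploitation risks only what has already been won (Ganzfried & Sandholm, 2015), and our known-game strategy follows that principle.

**Regret on intervals.** Adaptive and strongly adaptive regret compare with the best fixed action on each interval (Hazan & Seshadhri, 2009; Daniely et al., 2015). For linear payoffs that comparison costs a square root even with full information. Face regret uses the best *guarantee* on the interval, which permits a logarithm.

## 3 SETTING

**Interaction and feedback.** Fix $A\in[0,1]^{m\times n}$ with $m,n\ge2$, and write $A_j$ for column $j$. In round $t\le T$, the learner announces $p_t$ in the simplex $\Delta_m$. The opponent, who may know $A$, the past and $p_t$, picks $j_t$. A row $i_t\sim p_t$ is drawn, and the learner observes $(i_t,j_t,Y_t)$. The payoff $Y_t\in[0,1]$ has mean $A_{i_tj_t}$ conditionally on everything preceding it. We assume $T\ge2$.

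**Performance measure.** A *face* is a nonempty set $Q\subseteq[n]$. Its value is
$$v_Q(A)=\max_{p\in\Delta_m}\min_{j\in Q}p^\top A_j .$$
This value is monotone in $A$ and 1-Lipschitz in the entrywise maximum norm. Distances between games are measured in that norm. For a possibly empty interval $I\subseteq[T]$, let
$$R(I,Q)=\sum_{t\in I}\{v_Q(A)-p_t^\top A_{j_t}\},\qquad \mathrm{out}(I,Q)=|\{t\in I:j_t\notin Q\}|.$$
The *face regret* and its robust version are
$$F_T=\max_{I,Q:\ \mathrm{out}(I,Q)=0}R(I,Q),\qquad F_T^\beta=\max_{I,Q}\{R(I,Q)-(1+\beta)\,\mathrm{out}(I,Q)\}.$$
Nash-value regret is $R_T=R([T],[n])$, so $R_T\le F_T\le F^\beta_T$. If the opponent plays faces $Q_1,\dots,Q_k$ on consecutive intervals $I_1,\dots,I_k$, the learner earns at least $\sum_l|I_l|\,v_{Q_l}(A)-kF_T$ on them.

**Instance class.** We allow every game. The following definition only measures difficulty. Call a number *$\gamma$-clear* if it is zero or at least $\gamma$, and let $s_{\min}(H)=\min_{\|c\|_2=1}\|Hc\|_2$.

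**Definition 1 (Separation).** For $\gamma\in(0,1]$, let $\mathcal A_\gamma$ be the set of $B\in[0,1]^{m\times n}$ such that, for every face $S$:

- (a) $|v_Q(B)-v_S(B)|$ is $\gamma$-clear for every face $Q$;
- (b) $s_{\min}(H)$ is $\gamma$-clear for every submatrix $H$ of $B-v_S(B)\mathbf 1\mathbf 1^\top$;
- (c) some maximin strategy $x$ of the face $S$ has $\gamma$-clear coordinates and $\gamma$-clear slacks $x^\top B_j-v_S(B)$, $j\in S$.

These conditions are closed, by compactness of the simplex in the case of (c). Hence $\mathcal A_\gamma$ is compact. The sets grow as $\gamma$ decreases, and every game lies in one of them. Let $\gamma(B)$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $B\in\mathcal A_\gamma$.

For a set $\mathcal O$ of entries, the *completion* $A^{\mathcal O}$ equals $A$ on $\mathcal O$ and $1$ elsewhere. Put $\gamma_A=\min_{\mathcal O}\gamma(A^{\mathcal O})>0$. The learner is not given $\gamma_A$.

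## 4 METHOD

FTA treats each pair of a candidate game and a face as a claim on the learner's payoff. It keeps all claims small on all intervals. Each candidate is allowed a loss proportional to its *squared* distance from the empirical matrix. For the true game these allowances sum to $O(\log T)$.

### 4.1 Candidate games

The inputs are $T$, $\delta\in(0,1)$, $\beta\in(0,1]$ and an integer $N\ge1$. Set
$$\varepsilon=\sqrt{\ln(4mn/\delta)/(2N)}.$$
An entry is *acquired* once it has been sampled $N$ times. A *phase* is a maximal run of rounds with the same acquired set $\mathcal O$, so there are at most $mn+1$ phases.

The phase's box $\mathcal U\subseteq[0,1]^{m\times n}$ fixes each unacquired entry at $1$. It lets each acquired entry vary within $\varepsilon$ of the mean of its first $N$ samples. FTA selects the largest $\gamma\in\{1,\frac12,\dots\}$ for which $\mathcal U$ meets $\mathcal A_\gamma$. Choosing the first compatible member of a sequence of closed sets is a classical identification device (Cover, 1973; Dembo & Peres, 1994).

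Divide $[0,1]^{m\times n}$ into $T^{mn}$ cells of side $1/T$. The candidate set $\mathcal C$ contains one point of $\mathcal U\cap\mathcal A_\gamma$ from each cell that meets this set.

### 4.2 Claims on intervals

Let $\widehat A_t$ contain the empirical means before round $t$, with $1/2$ for unsampled entries. Let $M_t$ equal $\widehat A_t$ on $\mathcal O$ and $1$ elsewhere. With $k_0$ the absolute constant of Lemma 2, put
$$K_0=(mn/\gamma)^{k_0},\qquad K=2K_0,\qquad \eta=\frac{\beta}{96K},\qquad \mathrm{err}_t(B,p,j)=\sum_ip_i(B_{ij}-M_{t,ij})^2 .$$
For $B\in\mathcal C$ and a face $Q$, define
$$\phi_{t,B,Q}(p,j)=\exp\Big(\eta\big[v_Q(B)-p^\top B_j-(1+\beta)\mathbf 1\{j\notin Q\}-K\,\mathrm{err}_t(B,p,j)\big]\Big).\tag{1}$$

The main fact is that, for any column distribution $y$, *one* row strategy makes every factor (1) at most one on average. To construct it, we choose a face $S$ that trades its value against the mass of $y$ outside it. We then perturb a maximin strategy of $S$ so that any imbalance of $y$ earns enough to absorb the first-order estimation error. The minimax theorem removes the need to know $y$, as in Blackwell (1956). Offsetting decision loss by squared estimation error follows Foster et al. (2021).

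### 4.3 Complete algorithm

**Algorithm 1: FTA (Face-Tracking Aggregation).**

1. At the start of each phase, form $\gamma$ and $\mathcal C$. Set $w_{B,Q}=1$ for all $B\in\mathcal C$ and all faces $Q$.
2. In round $t$, announce
$$p_t\in\arg\min_{p\in\Delta_m}\max_{j\in[n]}\sum_{B,Q}w_{B,Q}\,\phi_{t,B,Q}(p,j).$$
3. Observe $(i_t,j_t,Y_t)$. Set $w_{B,Q}\leftarrow1+w_{B,Q}\,\phi_{t,B,Q}(p_t,j_t)$, and update the counts and means.

Step 2 is a convex program. Step 3 is the Shiryaev–Roberts recursion (Roberts, 1966), whose added unit opens a new interval in every round.

### 4.4 Theoretical results and scope

**Theorem 1 (Unknown games).** *For every $A\in[0,1]^{m\times n}$ and $\beta\in(0,1]$, there is $\varepsilon_{A,\beta}>0$ with the following property. If $\varepsilon\le\varepsilon_{A,\beta}$, then against every adaptive opponent FTA satisfies, with probability at least $1-\delta$,*
$$F_T^\beta\le\frac{C_A}{\beta}\ln\frac T\delta+2mnN,$$
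*where $C_A$ is a universal polynomial in $m$, $n$ and $1/\gamma_A$.*

Two choices of $N$ need no knowledge of $A$ and meet the condition for all large $T$.

- At fixed $\delta$, the choice $N=\lceil\ln T\rceil$ gives $F_T^\beta=O(\log T)$.
- For any $\omega(T)\to\infty$, the choices $\delta=1/T$ and $N=\lceil\omega(T)\ln T\rceil$ give $\mathbb EF^\beta_T=O(\omega(T)\log T)$.

We next isolate the cost that remains when $A$ is known. Write $v_S=v_S(A)$, and let
$$\mathcal Y_S=\{y\in\Delta_n:\ y(S)=1,\ Ay\le v_S\mathbf 1\},\qquad q(S,Q)=\max_{y\in\mathcal Y_S}y(Q).$$
Thus $q(S,Q)$ is the largest probability that optimal play on $S$ lands in $Q$. Define
$$c(A)=\max\left\{\frac{v_Q-v_S}{\ln(1/q(S,Q))}\ :\ v_Q>v_S,\ q(S,Q)>0\right\},\tag{2}$$
with $\max\varnothing=0$. The numerator is the surplus forgone per round. The denominator is the evidence gained per round that the opponent has moved from $S$ to $Q$.

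A maximin strategy of $Q$ earns at least $y(Q)v_Q$ against any $y$, so $q(S,Q)v_Q\le v_S$. For the pairs in (2), this gives $\ln(1/q)\ge1-q\ge v_Q-v_S>0$. Hence $0\le c(A)\le1$.

**Theorem 2 (Known games).** *For every $A$, there is a constant $C'_A$ such that a deterministic learner knowing $A$ and $T$ guarantees $F_T\le c(A)\ln T+C'_A$ on every column sequence.*

**Theorem 3 (Matching lower bound).** *If $c(A)>0$, there is an i.i.d. opponent against which every learner, even one knowing $A$ and $T$, satisfies*
$$\mathbb P\big(F_T\ge c(A)(\ln T-6\ln\ln T)-2\big)\ge1-O_A(1/\ln T).$$

Suppose $A$ has a unique, fully mixed equilibrium. Let $\tau$ be its smallest column probability and $\Delta_{\rm del}$ the smallest gain in value from deleting one column. Uniqueness makes $\Delta_{\rm del}$ positive, since a minimax strategy of an equally valued proper face would be a second optimal strategy. Deleting the least likely column shows
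$$c(A)\ge\frac{\Delta_{\rm del}}{\ln(1/(1-\tau))}>0 .$$
The optimal face regret at fixed confidence is therefore $\Theta(\log T)$ on every game in the class of Anonymous (2026). The deletion gap that finances their upper bound also forces our lower bound.

**Proposition 1 (Gap-free bound).** *A learner knowing $A$ can guarantee $F_T\le\ln T+n\ln2$ for all $T$.*

**Proposition 2 (The price must exceed one).** *For $A=I_2$ and uniform i.i.d. columns, every learner has $\mathbb EF^0_T\ge\sqrt{T/12}$.*

## 5 EXAMPLES

In (2) one may take $Q\subset S$, because replacing $Q$ by $Q\cap S$ preserves $q$ and cannot lower the value.

| Game | Maximizing pair | $c(A)$ |
|---|---|---|
| Identity $I_d$, $d\ge2$ | two columns, then one | $1/(2\ln2)\approx0.72$ |
| Rock–paper–scissors, payoffs $0,\frac12,1$ | {rock, paper}, then {paper} | $1/(3\ln\frac32)\approx0.82$ |
| $\mathbf 1\mathbf 1^\top-I_d$ | all columns, then all but one | $1/(d\ln\frac d{d-1})$ |

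In the identity game, a face of size $k$ has value $1/k$ and a uniform minimax strategy. The optimal face regret is thus $\frac12\log_2T$ to first order in every dimension.

In rock–paper–scissors, faces of sizes three, two and one have values $\frac12$, $\frac23$ and $1$. The minimax strategy on {rock, paper} is $(\frac13,\frac23)$. The opponent of Theorem 3 therefore never plays scissors.

In the third game every proper face has value one. Here $c(A)\to1$ as $d\to\infty$, so the coefficient of $\ln T$ in Proposition 1 cannot be reduced.

Some surplus can be collected at bounded cost. The game with rows $(\frac35,\frac12)$ and $(1,0)$ has value $\frac12$, while its first column alone has value $1$. No minimax strategy of the full game uses that column, and $c(A)=0$.

## 6 CONCLUSION

A learner can earn the value of whichever face the opponent is using, on every interval, with a logarithmic shortfall. This holds in every finite game under informed-bandit feedback. When the game is known, the optimal coefficient is the largest ratio of surplus to evidence between two faces.

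**Limitations.** FTA maintains up to $2^nT^{mn}$ weights and is not computationally efficient, unlike IC-RF. The parameter $\gamma_A$ involves every face of every completion and can be much smaller than the parameters of IC-RF. The threshold $\varepsilon_{A,\beta}$ comes partly from compactness, so the horizon at which the logarithmic bound begins may be very large. We determine the exact coefficient only for known games.

# APPENDIX

## A PROOF OF THEOREM 1

The proof uses Lemmas 1 and 3 below, both of which are deterministic.

**Three events.** By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$ every acquired entry has its first-$N$ mean within $\varepsilon$ of the truth. On this event $A^{\mathcal O}\in\mathcal U$ in every phase.

Let $o_t$ be the mass that $p_t$ gives to unacquired entries of column $j_t$, and let $X_t$ indicate that such an entry is sampled. Then $\sum_tX_t\le mnN$. Conditionally on the past, $p_t$ and $j_t$, we have $\mathbb Ee^{-X_t}\le e^{-o_t/2}$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta/4$,
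$$\sum_to_t\le2mnN+2\ln(4/\delta).\tag{3}$$

Finally, define
$$e_t=\sum_ip_{t,i}(A_{ij_t}-\widehat A_{t,ij_t})^2,\qquad V_t=(Y_t-\widehat A_{t,i_tj_t})^2-(Y_t-A_{i_tj_t})^2 .$$
The samples $z_1,\dots,z_h$ of one entry, with running means $\bar z_k$, satisfy
$$\sum_k(1-1/k)(z_k-\bar z_{k-1})^2=\sum_k(z_k-\bar z_h)^2\le\sum_k(z_k-A_{ij})^2 .$$
Hence $\sum_tV_t\le mn(1+\ln T)$.

Write $g=\widehat A_{t,i_tj_t}-A_{i_tj_t}$, so that $V_t=g^2-2g(Y_t-A_{i_tj_t})$. Conditionally on the sampled entry, Hoeffding's lemma gives $\mathbb Ee^{-V_t}\le e^{-g^2/2}\le1-g^2/3$. Averaging over $i_t$ gives $\mathbb Ee^{-V_t}\le e^{-e_t/3}$. Thus, with probability at least $1-\delta/4$,
$$\sum_te_t\le3mn(1+\ln T)+3\ln(4/\delta).\tag{4}$$
We work on the intersection of the three events.

**Identifying the separation.** Choose $\varepsilon_{A,\beta}>0$ so that
$$2\varepsilon_{A,\beta}\le\min\{(\gamma_A/mn)^{k_0},\ \beta\gamma_A/24\}.$$
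For every $\mathcal O$ with $\gamma(A^{\mathcal O})<1$, also require $2\varepsilon_{A,\beta}$ to be less than the distance from $A^{\mathcal O}$ to $\mathcal A_{2\gamma(A^{\mathcal O})}$. These finitely many distances are positive by compactness.

The box contains $A^{\mathcal O}$ and has diameter at most $2\varepsilon$. FTA therefore selects $\gamma=\gamma(A^{\mathcal O})\ge\gamma_A$. Some $B\in\mathcal C$ lies within $1/T$ of $A^{\mathcal O}$, and $\mathcal C$ meets the hypothesis of Lemma 3.

**One phase.** Let $I$ be an interval inside a phase and $Q$ any face. Lemmas 1 and 3 give
$$\sum_{t\in I}\{v_Q(B)-p_t^\top B_{j_t}\}-(1+\beta)\,\mathrm{out}(I,Q)\le\frac{\ln(2^nT^{mn+1})}{\eta}+K\sum_{t\in I}\mathrm{err}_t(B,p_t,j_t).$$
Replacing $B$ by $A^{\mathcal O}$ costs at most $(2+2K)/T$ per round. Moreover,
$$v_Q(A)\le v_Q(A^{\mathcal O}),\qquad p_t^\top(A^{\mathcal O}-A)_{j_t}\le o_t,\qquad\mathrm{err}_t(A^{\mathcal O},p_t,j_t)\le e_t .$$

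**All phases.** An arbitrary interval splits into at most $mn+1$ such pieces. With $\bar K=2(mn/\gamma_A)^{k_0}$, we obtain
$$F_T^\beta\le(mn+1)\Big\{\frac{96\bar K}\beta\ln(2^nT^{mn+1})+2+2\bar K\Big\}+\bar K\sum_te_t+\sum_to_t .$$
Substituting (3) and (4) proves the theorem. □

## B AGGREGATION ON INTERVALS

**Lemma 1.** *Let $\mathcal H$ be finite. Before round $t$, the learner is given functions $\phi_{t,h}(p,j)\ge0$, $h\in\mathcal H$, that are convex and continuous in $p$. Suppose that for every $t$ and $y\in\Delta_n$, some $p\in\Delta_m$ satisfies $\sum_jy_j\phi_{t,h}(p,j)\le1$ for all $h$. Then Steps 2 and 3 of Algorithm 1, started from unit weights, ensure*
$$\prod_{t\in I}\phi_{t,h}(p_t,j_t)\le T|\mathcal H|\qquad\text{for every }h\text{ and every interval }I\subseteq[T].$$

*Proof.* Let $w_{t,h}$ be the weight before round $t$, and let $W_t=\sum_hw_{t,h}$. The function $\sum_{j,h}y_jw_{t,h}\phi_{t,h}(p,j)$ is convex in $p$ and linear in $y$. By the minimax theorem and the hypothesis,
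$$\sum_hw_{t,h}\phi_{t,h}(p_t,j)\le W_t\qquad\text{for every }j.$$
Hence $W_t\le t|\mathcal H|$. If $I$ ends at round $t$, the recursion bounds the product by $w_{t,h}\phi_{t,h}(p_t,j_t)\le W_t$. □

## C SECOND-ORDER CONTROL OF ONE FACE

Fix any $M\in[0,1]^{m\times n}$, and write $\mathrm{err}(B,p,j)=\sum_ip_i(B_{ij}-M_{ij})^2$.

**Lemma 2.** *There is an absolute integer $k_0\ge1$ for which the following holds with $K_0=(mn/\gamma)^{k_0}$. Let $\mathcal C\subseteq\mathcal A_\gamma$ be finite and nonempty, with diameter $\zeta\le1/K_0$. For every face $S$ and every $y\in\mathbb R^S_{\ge0}$, there is $p\in\Delta_m$ such that, for all $B\in\mathcal C$,*
$$\sum_{j\in S}y_j(r_j+r_j^2)\le K_0\sum_{j\in S}y_j\,\mathrm{err}(B,p,j),\qquad r_j=v_S(B)-p^\top B_j .$$

*Proof.* Put $\chi=mn/\gamma\ge4$. We write $a\lesssim b$ when $a\le\chi^kb$ for an absolute $k$. Unlabeled vector norms are Euclidean. We assume $\zeta\le\gamma/(32\chi)$ throughout and impose one more condition on $\zeta$ in Step 7.

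*Step 1: remove the slack columns.* Fix $B^\circ\in\mathcal C$ and the strategy $x^\circ$ that Definition 1(c) gives for $B^\circ$ and $S$. Let $U$ be the support of $x^\circ$, and let
$$J=\{j\in S:\ y_j>0,\ x^{\circ\top}B^\circ_j=v_S(B^\circ)\}.$$
Our $p$ will be supported on $U$ and satisfy $\|p-x^\circ\|_1\le\gamma/2$. In particular, $p_i\ge\gamma/2$ on $U$.

A column $j\in S\setminus J$ with $y_j>0$ then has $-r_j\ge\gamma-\gamma/2-2\zeta\ge0$, so $r_j+r_j^2\le0$. It suffices to prove the inequality with both sums restricted to $J$. If $J$ is empty, take $p=x^\circ$. Otherwise restrict $y$ to $J$ and, by homogeneity, assume $\sum_Jy_j=1$.

*Step 2: choose a common ordered basis.* Let $G(B)$ be the $U\times J$ submatrix of $B-v_S(B)\mathbf 1\mathbf 1^\top$. For two candidates, these matrices differ by at most $2\zeta$ entrywise, hence by less than $\gamma$ in operator norm. By Definition 1(b), all the matrices $G(B)$ have the same independent column sets, and each such set has $s_{\min}\ge\gamma$.

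Scan $J$ in nonincreasing order of $y_j$, keeping each column that is independent of those already kept. This gives a basis $L\subseteq J$ common to all candidates. If $L$ is empty, every $G(B)$ vanishes and $p=x^\circ$ works. Otherwise, for $k\in J\setminus L$,
$$G(B)_k=\sum_{j\in L}c_{jk}(B)\,G(B)_j,\qquad\|c_{\cdot k}(B)\|\le\frac{\sqrt m}\gamma,\qquad c_{jk}(B)\ne0\ \Rightarrow\ y_j\ge y_k.\tag{5}$$

*Step 3: prescribe payoffs on the basis.* Let $B\in\mathcal C$, and let $z\in\mathbb R^L$ satisfy $\|z\|_\infty\le\gamma/(16\chi)$. Since $x^{\circ\top}G(B^\circ)=0$, each entry of $G(B)_L^\top x^\circ$ has absolute value at most $2\zeta$. The minimum-norm solution $h$ of $G(B)_L^\top(x^\circ+h)=z$ therefore satisfies
$$\|h\|_1\le\chi(\|z\|_\infty+2\zeta)\le\gamma/8 .$$
Normalizing $x^\circ+h$ gives a distribution on $U$ within $\gamma/4$ of $x^\circ$ in $\ell_1$. Its payoff vector against $G(B)_L$ is $z$ times a scalar in $[\frac12,2]$.

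Taking $z=0$ and using (5), we obtain a distribution $x(B)$ with $x(B)^\top G(B)=0$.

*Step 4: define $p$.* Let $B'\in\mathcal C$ minimize
$$D(B)=\sum_{j\in J}y_j\sum_{i\in U}(B_{ij}-M_{ij})^2 ,$$
and write $G'=G(B')$ and $c'=c(B')$. For $j\in L$, set
$$a_j=1+\sum_{k\in J\setminus L}\frac{y_k}{y_j}\,c'_{jk}.$$
By (5),
$$|a_j|\le2\chi,\qquad G'y=\sum_{j\in L}y_ja_jG'_j.\tag{6}$$
Let $0<\lambda\le\gamma/(32\chi^2)$, to be fixed below. Step 3, applied to $B'$ and $z=\lambda a$, gives $p$ with
$$p^\top G'_j=\lambda'a_j\quad(j\in L),\qquad\lambda'\in[\lambda/2,2\lambda].$$

Now fix any $B\in\mathcal C$, and write $G=G(B)$, $c=c(B)$ and $D=D(B)$. On $\mathbb R^L$, use the inner product $\langle f,g\rangle_y=\sum_Ly_jf_jg_j$. Put
$$s=\|a\|_y^2,\qquad E=\sum_{j\in J}y_j\|G_j-G'_j\|^2 .$$

*Step 5: control the unknown value.* Let $H$ be the $U\times J$ submatrix of $B-B'$, and let $\nu=v_S(B)-v_S(B')$. Then $G-G'=H-\nu\mathbf 1\mathbf 1^\top$. Minimality of $B'$ gives $\sum_Jy_j\|H_j\|^2\le4D$.

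Take $x=x(B)$. Using $x^\top G=0$ and (6),
$$\nu-x^\top Hy=x^\top G'y=\sum_{j\in L}y_ja_j\,x^\top(G'_j-G_j).$$
Cauchy–Schwarz yields $|\nu|\le2\sqrt D+2\zeta\sqrt s$. Therefore
$$E\le8D+2m\nu^2\lesssim D+\zeta^2s.\tag{7}$$

*Step 6: compare the gain with the error.* Subtracting the relations (5) for $B$ and $B'$ gives
$$G_L(c_{\cdot k}-c'_{\cdot k})=(G_k-G'_k)-\sum_{j\in L}c'_{jk}(G_j-G'_j).$$
Every column appearing on the right has weight at least $y_k$. Hence $y_k\|c_{\cdot k}-c'_{\cdot k}\|^2\lesssim E$. Define
$$b_j=\sum_{k\in J\setminus L}\frac{y_k}{y_j}(c_{jk}-c'_{jk}),\qquad j\in L.$$
Each nonzero term has $y_k^2/y_j\le y_k$, so $\|b\|_y^2\lesssim E$.

Put $u_j=p^\top G_j=-r_j$. On $L$ we have $u=\lambda'a+f$, where $f_j=p^\top(G_j-G'_j)$ and $\|f\|_y^2\le E$. Off $L$ we have $u_k=\sum_Lc_{jk}u_j$. Using (5) once more,
$$\sum_Jy_ju_j=\langle\lambda'a+f,\ a+b\rangle_y,\qquad\sum_Jy_ju_j^2\lesssim\|\lambda'a+f\|_y^2\lesssim\lambda^2s+E .$$
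Together with (7), this shows that for some absolute power $P\ge1$ of $\chi$, independent of $\lambda$ and $\zeta$,
$$\sum_Jy_j(u_j-u_j^2)\ge\frac\lambda2s-P\big(\sqrt{sE}+E+\lambda^2s\big),\qquad E\le P(D+\zeta^2s).$$

*Step 7: fix the constants.* Set $\lambda=\min\{1/(8P),\ \gamma/(32\chi^2)\}$. Since $P\sqrt{sE}\le\lambda s/8+2P^2E/\lambda$, we get
$$\sum_Jy_j(u_j-u_j^2)\ge\Big(\frac\lambda4-\frac{3P^3\zeta^2}\lambda\Big)s-\frac{3P^3}\lambda D .$$
The first term is nonnegative if $\zeta^2\le\lambda^2/(12P^3)$. Also $D\le(2/\gamma)\sum_Jy_j\,\mathrm{err}(B,p,j)$, because $p_i\ge\gamma/2$ on $U$.

For a large enough absolute $k_0$, the bound $\zeta\le\chi^{-k_0}$ implies both conditions on $\zeta$, and $6P^3/(\lambda\gamma)\le\chi^{k_0}$. Since $r_j+r_j^2=-(u_j-u_j^2)$, the lemma follows. □

## D ONE STRATEGY FOR ALL FACES

**Lemma 3.** *Let $\mathcal C\subseteq\mathcal A_\gamma$ be finite and nonempty, with diameter $\zeta\le\min\{1/K_0,\beta\gamma/24\}$. For every $t$ and $y\in\Delta_n$, there is $p\in\Delta_m$ such that $\sum_jy_j\phi_{t,B,Q}(p,j)\le1$ for all $B\in\mathcal C$ and all faces $Q$.*

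*Proof.* Put $\alpha=\beta/12$ and $\Lambda=(1+\alpha)/(1-3\alpha)$, so that $\eta=\alpha/(8K)$. Fix $B^\circ\in\mathcal C$, and choose a face $S$ maximizing
$$v_S(B^\circ)-\Lambda\,y(S^c).$$
Let $p$ be given by Lemma 2 for this face, the restriction of $y$ to it, and $M=M_t$.

Fix $B$ and $Q$. Put $g=v_Q(B)-v_S(B)$, and let $g^\circ$ be the same difference for $B^\circ$. Then $|g-g^\circ|\le2\zeta\le\alpha\gamma$. By Definition 1(a), either $g=g^\circ=0$ or $|g^\circ|\ge\gamma$. In both cases $|g-g^\circ|\le\alpha|g^\circ|$.

The choice of $S$ gives $g^\circ\le\Lambda\{y(Q^c)-y(S^c)\}$. Since $z\mapsto z+3\alpha|z|$ is increasing,
$$\begin{aligned}g+\alpha|g|\le g^\circ+3\alpha|g^\circ|&\le\Lambda(1+3\alpha)\,y(Q^c)-\Lambda(1-3\alpha)\,y(S^c)\\&\le(1+11\alpha)\,y(Q^c)-(1+\alpha)\,y(S^c).\end{aligned}\tag{8}$$
The last step uses $\alpha\le1/9$.

For every $j\in[n]$, set $r_j=v_S(B)-p^\top B_j$ and $d_j=\mathrm{err}_t(B,p,j)\in[0,1]$. The exponent in (1) is $\eta X_j$, where
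$$X_j=g+r_j-(1+12\alpha)\mathbf 1\{j\notin Q\}-Kd_j .$$
We have $|\eta X_j|\le1$ and $X_j^2\le4(|g|+r_j^2+4\cdot\mathbf 1\{j\notin Q\}+K^2d_j)$. Also $16\eta\le\alpha$ and $4\eta K^2\le K_0$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ therefore gives
$$\frac{e^{\eta X_j}-1}\eta\le g+\alpha|g|+(r_j+\alpha r_j^2-K_0d_j)-(1+11\alpha)\mathbf 1\{j\notin Q\}.$$
Average over $j\sim y$. By Lemma 2, the terms $r_j+\alpha r_j^2-K_0d_j$ with $j\in S$ contribute at most zero. Those with $j\notin S$ contribute at most $(1+\alpha)y(S^c)$. By (8), the total is nonpositive. □

## E PROOF OF THEOREM 2

Each face keeps an account and bets that the next column will lie in it. While the account is small, the whole balance is staked, as in Kelly (1956). The learner adopts a face once its account can pay for the return of a missing column.

**Available bets.** Let $J_S$ be the union of the supports of the strategies in $\mathcal Y_S$. Strict complementarity for linear programs (Goldman & Tucker, 1956) gives a maximin strategy $x_S$ of $S$ with
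$$x_S^\top A_j=v_S\quad(j\in J_S),\qquad x_S^\top A_j\ge v_S+\mu\quad(j\in S\setminus J_S).$$
Here $\mu\in(0,1]$ can be taken common to all faces.

Let $v_Q>v_S$. For $j\in J_S$, put $\rho_j=1/q(S,Q)-1$ if $j\in Q$, and $\rho_j=-1$ otherwise. This is well defined, because $q(S,Q)>0$ whenever $Q$ meets $J_S$. There is $\xi_{S,Q}\in\mathbb R^m_{\ge0}$ with
$$\xi_{S,Q}^\top(A_j-v_S\mathbf 1)\ge\rho_j\qquad(j\in J_S).\tag{9}$$
Otherwise, Farkas' lemma would give a distribution $y$ on $J_S$ with $Ay\le v_S\mathbf 1$ and $\sum_jy_j\rho_j>0$. That would mean $y\in\mathcal Y_S$ and $y(Q)>q(S,Q)$, which is impossible.

Choose $\theta>0$, depending only on $A$, so that $2^n\theta\le\mu/2$, so that $\theta\sum_Q\|\xi_{S,Q}\|_1\le\mu/4$ for every $S$, and so that $\theta\le q(S,Q)$ whenever $q(S,Q)>0$.

**The strategy.** Each face $Q\ne[n]$ has an account $W_Q$, initially $1/T$. In round $t$, let $S=S_t$ be a face of largest value among $[n]$ and the faces with $W_Q\ge2$. Call $Q$ *active* if $v_Q>v_S$. An active face has $W_Q<2$, and it stakes $b_Q=\min\{W_Q,\theta\}$. Play
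$$p_t=\Big(1-\sum_{Q\text{ active}}b_Q\|\xi_{S,Q}\|_1\Big)x_S+\sum_{Q\text{ active}}b_Q\,\xi_{S,Q}.$$
This is a distribution, and $\|p_t-x_S\|_1\le\mu/2$. After seeing $j=j_t$, update each account as follows.

- If $j\notin Q$, reset $W_Q$ to $1/T$.
- If $Q$ is active and $j\in Q\cap J_S$, add $b_Q(1/q(S,Q)-1)$.
- If $Q$ is active and $j\in Q\setminus J_S$, add $\theta$.
- Otherwise leave $W_Q$ unchanged.

Every account stays in $[1/T,3]$.

**Solvency.** Let $\Phi_t$ be the sum of the accounts before round $t$. We claim
$$v_{S_t}-p_t^\top A_{j_t}\le\Phi_t-\Phi_{t+1}+2^n/T.\tag{10}$$

If $j\in J_S$, then $p_t^\top A_j-v_S=\sum_Qb_Q\,\xi_{S,Q}^\top(A_j-v_S\mathbf 1)$, summed over active faces. By (9), each active account increases by at most its summand plus $1/T$. Inactive accounts do not increase.

If $j\in S\setminus J_S$, then $p_t^\top A_j-v_S\ge\mu/2\ge2^n\theta\ge\Phi_{t+1}-\Phi_t$.

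If $j\notin S$, then $S\ne[n]$ and the account $W_S\ge2$ is reset. The other accounts gain at most $2^n\theta\le1$ in total. The right side of (10) is then at least one.

This proves (10). Summing it over any interval $I$ gives
$$\sum_{t\in I}(v_{S_t}-p_t^\top A_{j_t})\le2^{n+2}.\tag{11}$$

**Delay.** Suppose all columns played in $I$ belong to $Q$. It remains to bound $\sum_{t\in I}(v_Q-v_{S_t})$. Only rounds in which $Q$ is active contribute positively, and there are none if $Q=[n]$. Otherwise $W_Q$ is nondecreasing on $I$.

Consider first the active rounds with $j_t\in J_{S_t}$ and $W_Q\le\theta$. Each multiplies $W_Q$ by $1/q(S_t,Q)$ and contributes at most $c(A)\ln(1/q(S_t,Q))$. The product of these multipliers is at most $3T$. Their total contribution is therefore at most $c(A)\ln(3T)$.

Every other active round raises $W_Q$ by at least a constant $\theta'>0$ that depends only on $A$. There are at most $3/\theta'$ such rounds. Adding (11),
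$$F_T\le c(A)\ln(3T)+3/\theta'+2^{n+2}.\qquad\square$$

## F PROOF OF THEOREM 3

Let $(S,Q)$ attain (2), and let $y\in\mathcal Y_S$ satisfy $y(Q)=q:=q(S,Q)$. The opponent draws its columns independently from $y$. Let $y_{\min}$ be the smallest positive coordinate of $y$. We may assume that $T$ is large.

**Low face regret permits little variance.** Put $r_t=v_S-p_t^\top A_{j_t}$, with positive and negative parts $r_t^\pm$. Let $\mathbb E_t$ condition on the past and $p_t$. Since $Ay\le v_S\mathbf 1$, we have $\mathbb E_tr_t\ge0$. Hence, almost surely,
$$y_{\min}\,r_t^-\le\mathbb E_tr_t^-\le\mathbb E_tr_t^+\le\{\mathbb E_t(r_t^+)^2\}^{1/2}.\tag{12}$$

Set $Z_0=0$ and $Z_t=(Z_{t-1}+r_t)^+$. This is the largest $R(I,S)$ over intervals ending at $t$, including the empty one. All columns lie in $S$, so $Z_t\le F_T$.

Let $t^*$ be the first $t$ with $Z_t>\ln T$, or $T$ if there is none. For $z\ge0$, we have $((z+r)^+)^2\ge z^2+2zr+(r^+)^2$. Summing conditional expectations up to $t^*$ gives
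$$\mathbb E\sum_{t\le t^*}(r_t^+)^2\le\mathbb EZ_{t^*}^2\le(1+\ln T)^2 .$$
By (12) and Markov's inequality, with probability $1-O_A(1/\ln T)$,
$$\sum_{t\le t^*}(r_t^-)^2\le\ln^3T.\tag{13}$$

**Many long runs lie in $Q$.** Let
$$\ell=\left\lfloor\frac{\ln T-6\ln\ln T}{\ln(1/q)}\right\rfloor,$$
and take $\lfloor T/\ell\rfloor$ disjoint blocks of $\ell$ consecutive rounds. Independently, each block has all its columns in $Q$ with probability $q^\ell\ge(\ln T)^6/T$. The number of such blocks has mean $\Omega_A(\ln^5T)$. By Chebyshev's inequality, it is at least $\ell\ln^3T$ with probability $1-O_A(1/\ln T)$.

**Conclusion.** Suppose both events hold. If some $Z_t$ exceeds $\ln T$, then $F_T>\ln T\ge c(A)\ln T$.

Otherwise $t^*=T$. By (13), some block $I$ with all columns in $Q$ has $\sum_I(r_t^-)^2\le1/\ell$, and hence $\sum_Ir_t^-\le1$. On that block,
$$F_T\ge R(I,Q)=\ell(v_Q-v_S)+\sum_{t\in I}r_t\ge c(A)(\ln T-6\ln\ln T)-2.\qquad\square$$

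## G PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Apply Lemma 1 to the fewer than $2^n$ functions
$$\phi_Q(p,j)=\mathbf 1\{j\in Q\}\exp(v_Q-p^\top A_j).$$
Taking logarithms in its conclusion gives the claim, and the resulting strategy does not use $T$. It remains to check the hypothesis.

Given $y$, let $p$ minimize $Z=\sum_jy_je^{-p^\top A_j}$ over $\Delta_m$, and put $\widetilde y_j=y_je^{-p^\top A_j}/Z$. First-order optimality says that $p$ is a best response to $\widetilde y$. Write $u=p^\top A\widetilde y$. Jensen's inequality gives
$$1/Z=\sum_j\widetilde y_je^{p^\top A_j}\ge e^u.$$
Fix a face $Q$, and let $q=\widetilde y(Q)$. Comparing $p$ with a maximin strategy of $Q$ gives $u\ge qv_Q$. Therefore
$$\sum_jy_j\phi_Q(p,j)=Zqe^{v_Q}\le qe^{v_Q(1-q)}\le qe^{1-q}\le1.\qquad\square$$

*Proof of Proposition 2.* Let $n_j$ count the appearances of column $j$. Since $v_{\{j\}}=1$,
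$$R([T],\{j\})-\mathrm{out}([T],\{j\})=n_j-\sum_tp_{t,j_t}.$$
The last sum has mean $T/2$. With $X=n_1-n_2$, maximizing over $j$ gives $\mathbb EF_T^0\ge\frac12\mathbb E|X|$. Finally, $\mathbb EX^2=T$ and $\mathbb EX^4\le3T^2$, so Hölder's inequality yields $\mathbb E|X|\ge\sqrt{T/3}$. □
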